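# The Cube Root Law for Overtraining in PAV-AdaBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAV-AdaBoost replaces each weak hypothesis by an isotonic regression on it. Wilbur, Yeganova, and Kim proved that its outputs can form a class of infinite VC dimension, and they bounded the test error only for a binned approximation. We ask whether the unmodified algorithm can use this capacity on a random sample. For a fixed number of weak hypotheses, fitted to convergence on $m$ examples, we show that training and test error differ by at most $m^{-1/3}$, up to logarithms, on every distribution. No margin is assumed, and two weak hypotheses suffice to attain the rate. The proof bounds the number of pools simultaneously over all weights that boosting could produce. For the sequential algorithm we obtain the same rate for any fixed number of rounds, and a slower polynomial rate for polynomially many rounds. We also show that extreme weights can break the cube root law for the number of pools.

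**Keywords:** boosting, isotonic regression, generalization, degrees of freedom, random walks

## 1. Introduction

Boosting builds a classifier by adding weak hypotheses fitted to successive reweightings of the training data. In the confidence-rated AdaBoost of Schapire and Singer (1999) each weak hypothesis is multiplied by a constant. Wilbur, Yeganova, and Kim (2005), henceforth WYK, compose it instead with the best non-decreasing function bounded by a constant $\lambda$. They compute this function by the Pool Adjacent Violators (PAV) algorithm. Their PAV-AdaBoost adds one such term in each round. Their PAV-AdaBoost.finite refits a given set of terms cyclically and converges to the minimum of the exponential loss.

WYK show that the outputs of PAV-AdaBoost.finite can have infinite VC dimension with only two weak hypotheses. If the two order the examples oppositely and the labels alternate, the algorithm makes about $m/2$ pools and fits every label. Their error bound therefore concerns an *approximate* algorithm whose scores are binned in advance. They suggest that pooling may help to explain why performance is better than that bound predicts.

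This leaves a question about the *pure* algorithm. How far apart can its training error and test error be when the examples are drawn independently? Uniform convergence over its possible outputs gives no answer. Margin bounds (Schapire et al., 1998; Koltchinskii & Panchenko, 2005) count examples of small margin as mistakes, so they do not compare the two error rates themselves.

We show that at convergence the answer is $(\lambda/m)^{1/3}$, up to logarithms. For linear AdaBoost on a fixed set of weak hypotheses the corresponding rate is $m^{-1/2}$. Thus pooling does control the infinite capacity, at a definite price in the exponent.

Section 2 gives definitions and relates pools to tied minima of a walk. Section 3 shows that random sampling leaves few ties, even after an adversary perturbs the weights. Section 4 bounds the number of pools, and Section 5 derives the error bounds. Section 6 gives two examples establishing lower bounds. Section 7 discusses earlier work and limitations. An appendix treats weights of unrestricted size.

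## 2. PAV steps and their pools

The training examples $(x_i,y_i)$, $1\le i\le m$, are drawn independently from an arbitrary distribution on $X\times\{-1,1\}$. Throughout, $m$ exceeds an absolute constant,

$$\ell=\ln m,\qquad 1\le\lambda\le m^{1/4},$$

and $C,c$ are positive absolute constants that may change between occurrences. The choice in WYK is $\lambda=\ln(m-1)$. We make the usual measurability assumptions.

### 2.1. Weak learners

A weak hypothesis $h:X\to\mathbb R$ is *available* if the weak learner could return it for some weighting of the training sample. PAV uses only the ordering induced by $h$, with its ties. We say that the learner has *dimension* $d\ge1$ if, for any $2m$ examples, the hypotheses available from all subsamples of size $m$ together induce at most $m^d$ such orderings of the $2m$ examples.

We use the standard fact that $N$ affine functions on $\mathbb R^p$ have at most $(2N+1)^p$ sign patterns in $\{-,0,+\}^N$. The weak learners in WYK then have the following dimensions.

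- For a fixed set of at most $m$ scores, we may take $d=1$.
- For linear scores on $\mathbb R^p$, including Cmass and binary naïve Bayes, we may take $d=3p$.
- For Nscore, which returns $\pm\mathrm{sim}(x_i,\cdot)$, we may take $d=2$ for any fixed similarity on any space.

### 2.2. PAV steps

A function $k:\mathbb R\to[-\lambda,\lambda]$ is *admissible* if it is non-decreasing. A *term* is a function $k\circ h$ with $k$ admissible and $h$ available.

A *PAV step of order $T$* consists of a sum $g$ of at most $T-1$ terms, an available $h$, and an admissible $k$ minimizing

$$Z=\sum_{i=1}^m\exp\{-y_i[g(x_i)+k(h(x_i))]\}. \tag{1}$$

By Corollary 1 of WYK, truncated PAV computes this minimizer. Any admissible interpolation between training values is allowed. The function $g$ may depend on the sample in any way.

Let $D(i)$ be the $i$th summand in (1) divided by $Z$. A *pool* is a level set of $k\circ h$ in the training sample. For an integer $r\ge1$, a pool is *$r$-visible* if it contains an example with $D(i)\ge m^{-r}$.

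A *cut* in a list of length $N$ is an integer $t\in\{0,\dots,N\}$, regarded as the position just after entry $t$.

**Lemma 1.** *In a PAV step, sort the training examples by $h$, putting positive labels first within ties. Every cut between two pools minimizes $S_t=\sum_{i\le t}y_iD(i)$ over all cuts.*

**Proof:** Let $t$ separate two pools, and let $s$ be a cut that does not split a tie. If $s<t$, we may raise $k$ slightly on $(s,t]$ and remain admissible. If $s>t$, we may lower it slightly on $(t,s]$. In either case the derivative of $Z$ is $Z(S_s-S_t)$, which must be nonnegative. Within a tie the partial sums first rise and then fall, so their minimum occurs at an end. □

We also need a finite approximation to the possible weights. We use random rounding, in the spirit of Maurey's method and of Schapire et al. (1998).

**Lemma 2.** *Fix $2m$ examples and $0<\delta\le1$. There is a set of at most $m^u$ vectors, where*

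$$u=CT\left(d+\lambda\sqrt{T\ell}/\delta\right), \tag{2}$$

*such that every sum of at most $T$ terms, from any subsample of size $m$, is within $\delta/2$ of one of these vectors at all $2m$ examples.*

**Proof:** Set $\gamma=\delta/(2\sqrt{T\ell})$. Replace each $k_j$ in the sum by $\gamma\lfloor k_j/\gamma+\xi_j\rfloor$, with the $\xi_j$ independent and uniform on $[0,1)$. At a given example each rounding error has mean zero and lies in an interval of length $\gamma$. By Hoeffding's inequality the total error exceeds $\delta/2$ in magnitude with probability at most $2m^{-2}$. Some choice of the $\xi_j$ therefore works at all the examples.

A rounded term is monotone in one of $m^d$ orderings, with values in a fixed grid of at most $2\lambda/\gamma+3$ points. There are at most $m^d(2m+1)^{2\lambda/\gamma+3}$ such terms. Taking the $T$th power gives (2). □

## 3. Tied minima in a random subsample

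Fix nonzero reals $a_1,\dots,a_N$ and $0<\delta<1/3$. Entry $i$ is *selected* if $\sigma_i=1$, where the $\sigma_i$ are independent fair bits. Define

$$S^{\pm}(s,t)=\sum_{s<i\le t}\sigma_i\,(a_i\pm\delta|a_i|).$$

A cut $t$ is a *candidate* if

$$S^-(s,t)\le0\ \text{ for all }s\le t,\qquad S^+(t,s)\ge0\ \text{ for all }s\ge t. \tag{3}$$

If $|a_i'-a_i|\le\delta|a_i|$ for all $i$, then every minimizer of $t\mapsto\sum_{i\le t}\sigma_ia_i'$ is a candidate, even when $a'$ depends on $\sigma$. A candidate remains a candidate in any consecutive sublist of which it is a cut.

Call an entry *large* if $|a_i|\ge1$. The selected large entries divide the cuts into *cells*. Let $M$ be the number of cells containing a candidate. For the next two lemmas assume

$$1\le r\le\ell,\qquad m^{-1/3}\le\delta\le m^{-1/12},\qquad |a_i|\le m^{2r}, \tag{4}$$

and put $L=\lfloor\delta^{-2}\ell^{-12}\rfloor$.

Let $U_t$ be the event that the second condition in (3) holds. Let $V_t\subseteq U_t$ require in addition that $S^-(t,s)>0$ whenever $(t,s]$ contains a selected large entry. On $V_t$ no cell after that of $t$ contains a candidate. The main point is that $V_t$ is not much less likely than $U_t$.

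**Lemma 3.** *If $N\le L$, then $P(U_t)\le\Gamma P(V_t)+m^{-10}$ for every $t$, where $\Gamma=\ell^{Cr}$.*

**Proof:** We may take $t=0$. We will turn $U_0$ into $V_0$ by deselecting a few negative entries.

Divide the negative entries of magnitude at least $1/(4m)$ into dyadic *classes*, each with magnitudes in an interval $[b,2b)$. There are at most $5r\ell\le5\ell^2$ classes. Group consecutive classes, $\lfloor\frac12\log_2(1/\delta)\rfloor$ at a time, into *levels*. There are at most $100r$ levels, and magnitudes within a level differ by a factor of at most $\delta^{-1/2}$.

If entry $i$ is the $q$th of its class from the left, mark it independently with probability $\rho_i=\ell^{-3}q^{-1/2}$. Set $\rho_i=0$ for entries in no class. Then $\sum\rho_i^2\le10\ell^{-3}$.

Let $\sigma'$ result from deselecting the marked entries. Its density with respect to fair bits, at a string $z$, is

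$$\prod_i\big(1+\rho_i(1-2z_i)\big)\le\exp\sum_i\rho_i(1-2z_i).$$

Under the law of $\sigma'$ the last sum has mean $\sum\rho_i^2\le1/2$. By Hoeffding's inequality it exceeds $1$ with probability at most $e^{-\ell^3/80}$. Hence

$$P(\sigma'\in V_0)\le eP(V_0)+e^{-\ell^3/80}. \tag{5}$$

Call the outcome *regular* if both of the following hold.

(i) Every level with at least $\ell^2$ entries has a selected entry among its first $\lceil\ell^2\rceil$.

(ii) In every class, for every $q$ between $\ell^{10}$ and the size of the class, at least $\ell^{-3}\sqrt q/4$ of the first $q$ entries are both selected and marked.

Here selection refers to $\sigma$. The count in (ii) has mean at least $\ell^{-3}\sqrt q/2\ge\ell^2/2$. By the Chernoff bound, regularity fails with probability at most $100\ell\,2^{-\ell^2}+me^{-\ell^2/16}$.

Let $F$ consist of the first $\sigma$-selected entry of each level that has one. Obtain $\sigma''$ from $\sigma'$ by also deselecting $F$. We claim that if $\sigma\in U_0$ and the outcome is regular, then $\sigma''\in V_0$.

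Deselecting negative entries preserves $U_0$. Fix a prefix $(0,s]$ containing a large entry selected by $\sigma''$. Let $B^+$ and $B^-$ be the total magnitudes of its positive and negative entries selected by $\sigma$, and let $\Delta$ be the magnitude deselected. Under $\sigma''$,

$$S^-(0,s)=(1-\delta)B^+-(1+\delta)(B^--\Delta). \tag{6}$$

If $B^-\le1/2$, the large entry is positive, and so is (6). Suppose $B^->1/2$. Since $U_0$ gives $(1+\delta)B^+\ge(1-\delta)B^-$, expression (6) is at least $\Delta-4\delta B^-$.

Entries in no class contribute at most $1/4$ to $B^-$. Thus some class $[b,2b)$ contributes at least $B^-/(10\ell^2)$. If this class has $q$ entries in the prefix, then $4\delta B^-\le80\delta\ell^2bq$. When $q\ge\ell^{10}$, condition (ii) and $q\le L$ give

$$\Delta\ge b\ell^{-3}\sqrt q/4\ge\delta\ell^3bq/4>80\delta\ell^2bq.$$

When $q<\ell^{10}$, the prefix contains the member of $F$ in the level of this class, so

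$$\Delta\ge b\sqrt\delta>80\delta\ell^{12}b>80\delta\ell^2bq.$$

This proves the claim.

By (i), regular outcomes allow at most $(\ell^2+2)^{100r}$ sets $F$. For a fixed $F$, deselecting it has the same effect on the law of $\sigma'$ as conditioning on an event of probability at least $2^{-100r}$. Therefore

$$P(U_0)\le P(\text{not regular})+(2\ell^2+4)^{100r}P(\sigma'\in V_0).$$

Now apply (5) and $r\le\ell$. □

**Lemma 4.** *If $N\le2m$ and $v$ is a positive integer, then with probability at least $1-m^{-v}$,*

$$M\le\ell^{Cr}(m\delta^2+v).$$

**Proof:** First suppose $N\le L$, and write $p_j=P(M\ge j)$. Let $A_{j,t}$ be the event that, in the truncated list $a_1,\dots,a_t$, the cut $t$ is the first candidate in the $j$th cell containing a candidate. This event is independent of $U_t$ and of $V_t$.

On $U_t$, a cut at or before $t$ is a candidate of the full list exactly when it is a candidate of the truncated list. Hence $\{M\ge j\}$ is the disjoint union over $t$ of $A_{j,t}\cap U_t$. On $A_{j,t}\cap V_t$ we have $M=j$. Lemma 3 gives

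$$p_j\le\Gamma(p_j-p_{j+1})+2m^{-9}.$$

By induction $p_j\le(1-1/\Gamma)^{j-1}+2m^{-9}$. For $j_0=\lceil9\Gamma\ell\rceil+1$ we obtain $p_{j_0}\le3m^{-9}$.

Now let $N\le2m$. Call a consecutive sublist *crowded* if its length is at most $L$ and its own value of $M$ is at least $j_0$. Disjoint sublists are independent. The probability that $v$ disjoint crowded sublists exist is thus at most $[3m^{-9}(2m+1)^2]^v\le m^{-v}$.

Choose one candidate from each of the $M$ cells and form $\lfloor M/j_0\rfloor$ consecutive groups of $j_0$. These span disjoint sublists. At most $2m/L$ are longer than $L$, and the others are crowded. Outside the exceptional event, $M\le j_0(2m/L+v)$. □

There is a weaker bound with no restriction on the magnitudes. Its proof is different and is given in the Appendix.

**Lemma 5.** *Let $L\ge2$ be any power of two and let $\delta\le1/(10L^2)$. For every list of $L-1$ nonzero reals, the expected number of candidates is at most $4L^{0.99}$.*

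## 4. The number of pools

**Theorem 1.** *Let $T\le m^{1/3}$. With probability at least $1-e^{-2m^{1/3}}$, for every $r$, every PAV step of order $T$ has at most*

$$K_r=\ell^{Cr}\,T\left(\lambda^{2/3}m^{1/3}+d\right)$$

*$r$-visible pools.*

**Proof:** For $r>\ell$ the bound exceeds $m$, so assume $r\le\ell$. Generate the training sample by drawing $2m$ examples and choosing a random half. Fix the $2m$ examples. The choice of a half is a string of fair bits conditioned on an event of probability at least $1/(2m+1)$. We may therefore use fair bits if we multiply failure probabilities by $2m+1$.

Set $\delta=\sqrt T(\lambda/m)^{1/3}$, which satisfies (4). We form one list for each of the $m^d$ orderings, each vector $\tilde f$ from Lemma 2, and each integer $b$ with $|b|\le m$. Sort the $2m$ examples by the ordering, breaking ties by putting positive labels first and then by index. Set

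$$a_i=y_i\exp(b-y_i\tilde f_i),$$

and omit entries with $|a_i|>m^{2r}$. These lists do not depend on the selection.

Apply Lemma 4 to all of them with $v=\lceil3u\rceil$, where $u\ge d+m^{1/3}$ is given by (2). The total failure probability, over all $r$ and after conditioning, is at most

$$\ell(2m+1)^2m^{d+u-3u}\le e^{-2m^{1/3}}.$$

Since $m\delta^2=T\lambda^{2/3}m^{1/3}$ and $u\le C(Td+\sqrt\ell\,m\delta^2)$, outside this event every list has $M\le K_r-1$.

Consider any PAV step. Choose the ordering of $h$, a vector $\tilde f$ within $\delta/2$ of $g+k\circ h$, and $b$ with $2m^r\le e^bZ<2em^r$. We have $|b|\le m$ because $|\ln(Z/m)|\le T\lambda$.

For each training example, $a_i'=e^bZy_iD(i)$ satisfies $|a_i'-a_i|\le\delta|a_i|$. It follows that no training example is omitted, and that those with $D(i)\ge m^{-r}$ are large. By Lemma 1 the cut just after each pool, except possibly the last, is a candidate. The cuts after distinct $r$-visible pools lie in distinct cells. There are thus at most $M+1$ such pools. □

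**Theorem 2.** *Let $T,\lambda,d\le m^{1/20}$. With probability at least $1-e^{-2m^{1/3}}$, every PAV step of order $T$ has at most $Cm^{399/400}$ pools in all.*

**Proof:** Take a power of two $L\in(m^{1/4}/2,m^{1/4}]$ and set $\delta=1/(10L^2)$. Form lists as above, with $b=0$ and no omissions. By (2) there are at most $\exp(m^{2/3}\ell)$ of them. By Lemma 1 it suffices to bound their numbers of candidates.

Divide the cuts of a list into consecutive blocks of $L$, with fewer than $L$ left over. Let $Y_j$ be the number of candidates of the sublist spanned by block $j$. Under fair bits the $Y_j$ are independent and lie in $[0,L]$. Lemma 5 and the inequality $e^z\le1+2z$ on $[0,1]$ give $Ee^{Y_j/L}\le\exp(8L^{-0.01})$. Hence

$$P\Big(\sum_jY_j>8(2m+1)L^{-0.01}+Lx\Big)\le e^{-x}.$$

Take $x=2m^{2/3}\ell$, sum over the lists, and multiply by $2m+1$. □

## 5. The generalizability of pure PAV-AdaBoost

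Let $R(f)$ and $R_{\rm emp}(f)$ be the test and training error rates of $\mathrm{sign}(f)$, with $\mathrm{sign}(0)=1$. The next lemma shows that only pools containing examples near the decision boundary need to be counted.

**Lemma 6.** *Fix an integer $K\ge T\lambda+d$. With probability at least $1-m^{-TK}$ the following holds for every sum of terms $f=\sum_{j=1}^Tk_j\circ h_j$ and every way of designating at most $K$ values of each $k_j$:*

$$|R(f)-R_{\rm emp}(f)|\le\nu+C\sqrt{TK\ell/m}.$$

*Here $\nu$ is the fraction of training examples at which $|f|\le1$ and some term takes an undesignated value.*

**Proof:** For each $j$, partition $[-\lambda,\lambda]$ into at most $7K$ intervals of length at most $1/(2T)$, with each designated value forming an interval by itself. Round $k_j$ to a representative of each interval, and let $\bar f$ be the resulting sum. Then $|f-\bar f|\le1/2$, with equality $f=\bar f$ wherever all terms take designated values.

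Let $G$ be the set where $|\bar f|\le1/2$ and some term of $f$ takes an undesignated value. Outside $G$ the signs of $f$ and $\bar f$ agree, and $G$ has training frequency at most $\nu$. If $\mathcal E$ is the error set of $\bar f$, the error set of $f$ lies between $\mathcal E\setminus G$ and $\mathcal E\cup G$.

We count the possible traces of these two sets on $2m$ fixed examples. For each term, choose an ordering, divide it into $7K$ consecutive groups, possibly empty, and say which groups are designated. This can be done in at most $m^d(4m+2)^{7K}$ ways. Given these choices, the values of $\bar f$ are linear in the $7KT$ representatives. Their positions relative to $-1/2$, $0$ and $1/2$ have at most $(12m+1)^{7KT}$ patterns. There are thus at most $m^{CTK}$ traces.

Now use the second sample argument of Vapnik and Chervonenkis (1971). Let $\varepsilon\ge m^{-1/2}$, and suppose some $f$ has $|R(f)-R_{\rm emp}(f)|>\nu+2\varepsilon$. By Chebyshev's inequality, its error on $m$ new examples is within $\varepsilon$ of $R(f)$ with probability at least $1/2$. In that case one of the two sets above has frequencies in the two samples differing by more than $\varepsilon$.

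For a fixed subset of the $2m$ examples and a random division into halves, this has probability at most $2e^{-m\varepsilon^2/2}$ (Hoeffding, 1963). The failure probability is therefore at most $4m^{CTK}e^{-m\varepsilon^2/2}$. Take $\varepsilon$ to be a large multiple of $\sqrt{TK\ell/m}$. □

Call $f=\sum_{j=1}^Tk_j\circ h_j$ a *boosted hypothesis of order $T$* if each term results from some PAV step of order $T$. This covers $T$ rounds of PAV-AdaBoost. It also covers PAV-AdaBoost.finite with $T$ weak hypotheses, at any time after its first cycle.

Let $D_j$ be the weights after the step producing term $j$. Define the observable quantity

$$\nu_r=\frac1m\,\#\{i:\ |f(x_i)|\le1\ \text{ and }\ D_j(i)<m^{-r}\text{ for some }j\}.$$

It counts examples that once had negligible weight but finish near the decision boundary.

**Theorem 3.** *Fix $T$. With probability at least $1-e^{-m^{1/3}}$, every boosted hypothesis of order $T$ satisfies, for every $r$,*

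$$|R(f)-R_{\rm emp}(f)|\le\nu_r+\ell^{Cr}\,T\left[(\lambda/m)^{1/3}+\sqrt{d/m}\right]. \tag{7}$$

*If $\lambda,d\le m^{1/20}$, it also satisfies*

$$|R(f)-R_{\rm emp}(f)|\le C\sqrt{T\ell}\;m^{-1/800}. \tag{8}$$

**Proof:** Bound (7) is trivial for $T>m^{1/3}$. Otherwise designate the values of the $r$-visible pools, and combine Theorem 1 with Lemma 6 for $K=\lceil K_r\rceil$, $r\le\ell$. Bound (8) is trivial for $T>m^{1/20}$. Otherwise designate the values of all pools and use Theorem 2. The failure probabilities sum to at most $2e^{-2m^{1/3}}+(\ell+1)m^{-m^{1/3}}$. □

At convergence the term $\nu_r$ disappears. The following corollary applies to the hypotheses for which WYK prove infinite VC dimension.

**Corollary 1.** *Let $f=\sum_{j=1}^nk_j\circ h_j$ minimize $\sum_ie^{-y_if(x_i)}$ over admissible $k_1,\dots,k_n$, as the limit of PAV-AdaBoost.finite does. The available hypotheses $h_j$ may be chosen after seeing the sample. On every distribution, with probability at least $1-e^{-m^{1/3}}$,*

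$$|R(f)-R_{\rm emp}(f)|\le(\ln m)^C\,n\left[(\lambda/m)^{1/3}+\sqrt{d/m}\right].$$

**Proof:** Each $k_j$ is a PAV step with $g$ the sum of the other terms. All these steps have the weights $D(i)=e^{-y_if(x_i)}/Z$. Comparison with $f=0$ gives $Z\le m$. Thus $|f(x_i)|\le1$ implies $D(i)\ge1/(em)\ge m^{-2}$, and $\nu_2=0$. □

**Corollary 2.** *Let $\lambda\le\ln m$ and $d\le m^{1/20}$, and let $f$ result from $T$ rounds of PAV-AdaBoost. With probability at least $1-e^{-m^{1/3}}$,*

$$|R(f)-R_{\rm emp}(f)|\le\min\left\{(\ln m)^{CT}m^{-1/3},\ C\sqrt{T\ln m}\;m^{-1/800}\right\}.$$

**Proof:** The loss never increases, so $Z\le m$ after every step. Hence $D_j(i)\ge e^{-T\lambda}/m\ge m^{-T-1}$ and $\nu_{T+1}=0$. Apply (7) and (8). □

## 6. Lower bounds

### 6.1. Example

Let $x$ be uniform on $[0,1]$, let $y$ be an independent fair sign, and take $h_1(x)=x$ and $h_2(x)=-x$. This is the oppositely ordered configuration of WYK with random labels. It shows that Corollary 1 is sharp in both $m$ and $\lambda$, up to logarithms.

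**Theorem 4.** *In this example the limit $f$ of PAV-AdaBoost.finite satisfies*

$$E[R(f)-R_{\rm emp}(f)]\ge\frac{c}{\ln m}\left(\frac\lambda m\right)^{1/3}.$$

**Proof:** Sort the sample by $x$ and write $f_i=f(x_i)$. For any vector put $f_0=f_{m+1}=0$ and $\mathrm{TV}(f)=\sum_{i=0}^m|f_{i+1}-f_i|$.

The attainable vectors are exactly those with $\mathrm{TV}(f)\le4\lambda$. For necessity, extend the increasing term by $-\lambda,\lambda$ at the two ends, and the decreasing term by $\lambda,-\lambda$. For sufficiency, take the terms to be $-\lambda$ plus the accumulated rises and $\lambda$ minus the accumulated falls. By strict convexity the minimizing vector is unique, so negating the labels negates it.

Set $\phi_i=\mathrm{sign}(f_i)(1-e^{-|f_i|})$ and $W=\sum|\phi_i|$. Raising all negative $f_i$ by a small common amount does not increase TV. Optimality therefore gives $\sum_{f_i<0}y_ie^{-y_if_i}\le0$. For $f_i<0$ we have $y_ie^{-y_if_i}\ge y_i+|\phi_i|$. Since $R(f)=1/2$, these facts and symmetry give

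$$E[R(f)-R_{\rm emp}(f)]=-\frac1mE\sum_{f_i<0}y_i\ge\frac1mE\sum_{f_i<0}|\phi_i|=\frac{EW}{2m}. \tag{9}$$

We estimate $W$ through the gain $\mathcal G=\sum_i(1-e^{-y_if_i})$. Term by term, $\mathcal G\le\sum y_i\phi_i$. With probability at least $1-2/m$, every interval $I$ of indices has $|\sum_Iy_i|\le\sqrt{6\ell|I|}$.

For $s>0$, decompose $\{\phi>s\}$ and $\{\phi<-s\}$ into maximal intervals. Their number integrates over $s$ to $\mathrm{TV}(\phi)/2\le2\lambda$, and their total length integrates to $W$. By the Cauchy–Schwarz inequality,

$$\mathcal G\le\sqrt{12\lambda\ell W}. \tag{10}$$

For a lower bound take $B=\lfloor\lambda^{2/3}m^{1/3}\rfloor$ consecutive blocks of $q=\lfloor m/B\rfloor$ examples, with label sums $Y_1,\dots,Y_B$. Since $EY_b^2=q$ and $EY_b^4\le3q^2$, Hölder's inequality gives $E|Y_b|\ge\sqrt{q/3}$. By Chebyshev's inequality, $\sum|Y_b|\ge B\sqrt q/2$ with probability $1-O(1/B)$.

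Consider the vector equal to $\theta\,\mathrm{sign}(Y_b)$ on block $b$ and zero elsewhere, with $\theta=1/(4\sqrt q)$. Its variation is at most $2\theta B\le4\lambda$, because $B^2\le2\lambda^2q$. Consequently

$$\mathcal G\ge\sinh\theta\sum_b|Y_b|-Bq(\cosh\theta-1)\ge B/8-B/16.$$

With (10) this gives $W\ge c\lambda^{1/3}m^{2/3}/\ell$ with probability at least $1/2$. Now use (9). □

With a single fixed weak hypothesis the classifier is a threshold on that hypothesis, and the expected gap is $O(m^{-1/2})$. The exponent therefore changes when a second one is added.

### 6.2. Example

One might expect the dependence on $r$ in Theorem 1 to be an artifact. In fact it must be at least exponential, even when the weights are a fixed function of the example.

**Theorem 5.** *Let $J$ be a positive integer with $2^J\le m^{2/3}$, and let $\lambda=3J\ell+1$. There are a distribution and a PAV step of order two, with $g$ and $h$ fixed in advance, whose expected number of $(3J+2)$-visible pools is at least*

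$$c\,(1.17)^J\,m^{1/3}/\ell.$$

*For the largest permitted $J$ this exceeds $m^{0.48}$.*

**Proof:** Put $B=\lfloor m^{1/3}/\ell\rfloor$. We place sites in $[0,1]$. The sites $0,1/B,\dots,1$ are *posts* and have depth zero. In the middle third of each gap place $2^J-1$ sites, at mutual distances at least $3/m$. Regard them as the nodes of a complete binary search tree, with depths $1,\dots,J$.

An example is a site $s$ with a label $y$. Give each pair of a node and a label probability $2/m$. Divide the remaining probability, which is at least $1-4/\ell$, equally among pairs of a post and a label. Take $x=(s,y)$ and $h(x)=s$, and define $g$ by

$$e^{-yg(x)}=m^{-3\,\mathrm{depth}(s)}e^{ys}.$$

Since $|g|\le\lambda$, it is a term when $g$ itself is the second weak hypothesis.

Let $N_s^\pm$ be the label counts at $s$. For $\theta\in[0,1]$ put

$$A_s(\theta)=m^{-3\,\mathrm{depth}(s)}\left(N_s^+e^{s-\theta}-N_s^-e^{\theta-s}\right).$$

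If a cut minimizes the partial sums of $A_s(\theta)$, then $k\le\theta$ at occupied sites to its left and $k\ge\theta$ at those to its right. Indeed, if $k>\theta$ on a final stretch of the left side, we can lower $k$ there. Optimality gives $\sum A_s(k(s))\ge0$ on that stretch, so $\sum A_s(\theta)>0$, contradicting minimality. The other side is symmetric.

Call a leaf $v$ *live* if $N_v^+=N_v^-\ge1$ and every proper ancestor $w$ is occupied, with $N_w^+\ge N_w^-$ when $w>v$ and $N_w^+\le N_w^-$ when $w<v$. We show that live leaves lie in distinct pools.

Each label count at a post has mean $\mu\ge m/(3B)$. Except with probability $4(B+1)e^{-\ell^3/900}$, all these counts are within $\mu/(10B)$ of $\mu$. Assume this, let $v$ be live, and take $\theta=v\pm1/m$.

Every post is at least $1/(4B)$ from $\theta$. It follows that $A_s(\theta)$ has the sign of $s-\theta$ at each post, and magnitude at least $\mu/(5B)\ge1$. All nodes together contribute magnitude at most $em^{-2}$. A minimizing cut thus lies between the two posts adjacent to $v$.

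If $w$ is $v$ or an ancestor of $v$, of depth $i$, then $A_w(\theta)$ has the sign of $w-\theta$ and magnitude at least $2m^{-3i-1}$. Its descendants together contribute at most $em^{-3i-2}$. Descending the tree, we find the minimizing cut just before $v$ when $\theta=v-1/m$, and just after $v$ when $\theta=v+1/m$. Hence $|k(v)-v|\le1/m$.

Live leaves therefore have distinct values. Their examples have $D(i)\ge m^{-3j-2}$ with $j=J$, since $Z\le em$, so their pools are $(3J+2)$-visible.

For independent Poisson variables $N^\pm$ of mean two,

$$P(N^+=N^-)=e^{-4}\sum_{i\ge0}\frac{4^i}{(i!)^2}>0.2069.$$

Thus $P(N^+=N^-\ge1)>0.18$ and $P(N^+\ge\max\{N^-,1\})>0.585$.

The $2J$ counts along a path are within $16J^2/m$ of independent Poisson counts in total variation. This follows from the bound $mp^2$ on the distance between $\mathrm{Bin}(m,p)$ and $\mathrm{Poisson}(mp)$ (Le Cam, 1960), since the two laws agree given the total count. Each of the $B2^{J-1}$ leaves is therefore live with probability at least

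$$0.18(0.585)^{J-1}-16J^2/m\ge c(0.585)^J.$$

The exceptional event at the posts changes the expectation by $o(1)$. Finally, $\frac13+\frac23\log_21.17>0.484$. □

## 7. Discussion

The number of pools in a single unweighted isotonic regression has been studied before. Meyer and Woodroofe (2000) obtain order $m^{1/3}$ in expectation under a monotone model with Gaussian noise. For binary labels, Dimitriadis et al. (2023) prove the deterministic bound $3m^{2/3}$. Rossellini et al. (2026) find its sharp constant and deduce a distribution-free calibration bound. Theirs is the closest use we know of pool counts for an out-of-sample guarantee. The deterministic argument counts fractions with small denominators, and so does not extend to boosting weights. Rossellini et al. expect order $m^{1/3}$ for independent unweighted data. Theorem 1 gives that order, up to logarithms, uniformly over boosting weights of polynomial range. Theorem 5 shows that it is false for general weights.

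Additive isotonic fits have been analyzed as regression estimators by Mammen and Yu (2007), and for two opposite orderings by Guyader et al. (2015). Their results assume a regression model. The tight bound of Høgsgaard (2026) for AdaBoost assumes a weak learning condition and proceeds through margins. Koltchinskii and Panchenko (2005) show how sparsity of an ensemble improves error bounds, but leave open why an algorithm should produce it. Here sparsity is proved for one algorithm, using only the randomness of sampling.

Section 3 is related in purpose to the isolation lemma of Mulmuley, Vazirani, and Vazirani (1987). Our candidates are a discrete analogue of the contact set of a Lipschitz minorant, whose regenerative structure for Lévy processes was established by Abramson and Evans (2014). Our increments are neither identically distributed nor continuous, and Lemma 3 supplies the comparison needed in that setting.

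The bounds have limitations. The constants and powers of the logarithm are large, so the results identify rates and do not give useful numerical guarantees. We have not shown that the factor $n$ in Corollary 1 is optimal. For the sequential algorithm, (7) gives the cube root rate with linear dependence on $T$ whenever $\nu_r$ is small for a fixed $r$. Without that condition, (8) excludes overtraining for nearly $m^{1/400}$ rounds, and we do not expect this exponent to be sharp. Theorem 5 shows that a uniform count of all pools cannot give the cube root rate for arbitrary weights. Whether the error gap itself can be polynomially larger after polylogarithmically many rounds remains open.

## Appendix

Here we prove Lemma 5. Write $L=2^Q$. Rank the entries by decreasing magnitude, breaking ties by position, and form their Cartesian tree (Vuillemin, 1980). Its root is the first ranked entry, and its two subtrees are built in the same way from the entries on either side. Its $L$ leaves are the cuts.

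We use the path decomposition of Sleator and Tarjan (1983). At each internal node call the edge to the child with more leaves *heavy*, breaking ties to the left, and call the other edge *light*. The heavy edges divide the tree into paths, which we call *spines*. Each spine ends at a leaf, its *foot*. Let $\kappa(t)$ be the number of light edges between the root and $t$.

*Case 1. Cuts with $\kappa(t)>Q/20$.* Call a node $v$ *tied* if the sublist forming its subtree has candidates on both sides of $v$. At a candidate of this sublist, the partial sum of $\sigma_ia_i$ is within $\delta L|a_v|$ of its minimum. So if $v$ is tied, the minima on its two sides differ by at most $\delta L|a_v|$.

Changing $\sigma_v$ changes this difference by $|a_v|$. Given all the other bits, $v$ is therefore tied with probability at most $1/2$. Moreover, whether it is tied depends only on its subtree.

Let $X_t$ count the light edges above $t$ that leave untied nodes. Exposing the subtrees from $t$ upward gives $E2^{-X_t}\le(3/4)^{\kappa(t)}$. We also have

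$$\sum_{t\text{ a candidate}}2^{X_t}\le L.$$

This follows by induction on subtrees, with $L$ replaced by their numbers of leaves. Below an untied node only one child contains candidates. If it is the light child, its contribution is doubled, but it has at most half the leaves.

By the Cauchy–Schwarz inequality, the square of the number of candidates in this case is at most $L\sum_{\kappa(t)>Q/20}2^{-X_t}$. Their expected number is thus at most $L(3/4)^{Q/40}\le L^{0.99}$.

*Case 2. Cuts with $\kappa(t)\le Q/20$.* We describe a candidate $t$ by its light edges, starting at the root. Each leaves a spine and enters a subtree hanging to the left or right of the foot. Record the side. Also record how many subtrees hanging on that side, closer to the foot, contain a candidate. Given $\sigma$, these records determine $t$.

Call a candidate *simple* if $\kappa(t)\le Q/20$ and its recorded numbers sum to at most $Q$. For every $\sigma$, the number of simple candidates is at most

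$$\sum_{j\le Q/20}2^j\binom{Q+j}{j}\le2(42e)^{Q/20}\le2L^{0.35}. \tag{11}$$

Fix $t$ with $\kappa(t)\le Q/20$. We show how to make it simple by deselecting a few entries. For each light edge above $t$, let $z$ be the foot of the spine it leaves. If $z<t$, perform two searches in the original selection.

(i) Inspect the entries of $(z,t]$ in rank order until a selected entry $w$ is found. If there is none, do nothing more for this edge.

(ii) Inspect, from right to left, the positive entries of $(z,t]$ of magnitude at least $|a_w|/(4L)$, until a selected one is found. If there is one, put it in a set $F$.

If $z>t$, use the mirror image, exchanging positive and negative. Let $\sigma^*$ result from deselecting $F$.

Suppose $t$ is a candidate for $\sigma$. We remove only positive entries on its left and negative entries on its right, so it remains a candidate. We claim that no cut $s$ with $z\le s<w$ is a candidate for $\sigma^*$.

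If search (ii) found an entry in $(s,t]$, then $S^-(s,t)\le0$ for $\sigma$ implies, for $\sigma^*$,

$$S^+(s,t)\le2\delta L|a_w|-|a_w|/(4L)<0.$$

Otherwise all selected positive entries in $(s,t]$ are smaller than $|a_w|/(4L)$. Then $a_w<0$, and

$$S^+(s,t)\le-(1-\delta)|a_w|+(1+\delta)|a_w|/4<0.$$

This proves the claim.

Consider a subtree counted in the record of $t$ for this edge under $\sigma^*$. The entry immediately to its right is a node $v$ of the same spine and belongs to $(z,t]$. If $w$ exists, the claim puts it strictly between $z$ and $v$. Thus $v$ is a proper ancestor of $w$, and search (i) inspected it. If $w$ does not exist, that search inspected every entry of $(z,t]$. The mirror case is the same.

Different counted subtrees give different nodes $v$, and different spines are disjoint. Hence $t$ is simple for $\sigma^*$ whenever at most $Q$ distinct entries are inspected.

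Record each bit when it is first inspected. These bits are independent and fair. Each search contributes at most one $1$, so there are at most $Q/10$ ones. Put

$$\Lambda=\sum_{i\le Q/10}\binom Qi\le L^{0.47}.$$

More than $Q$ entries are inspected with probability at most $\Lambda2^{-Q}=\Lambda/L$. The complete bit records of length at most $Q$ form a prefix-free set, and padding with zeros shows that there are at most $\Lambda$ of them. Each determines $F$. For a fixed record the map $\sigma\mapsto\sigma^*$ is injective. Therefore

$$P(t\text{ is a candidate})\le\Lambda\,P(t\text{ is a simple candidate})+\Lambda/L.$$

Summing over $t$ and using (11), the expected number of candidates in Case 2 is at most $\Lambda(2L^{0.35}+1)\le3L^{0.82}$. Adding Case 1 completes the proof. □
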